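# The Division of Assets over Many Battlefields: Lossless Divisions and the Price of Decentralization in Team Blotto Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** When a system's resources are handed to agents who cannot correlate their random choices, the system may guarantee less against an adversary than a single commander could. We study this loss in a team Colonel Blotto game with $k$ sub-colonels and $n$ shared battlefields of total value one. We assume that the largest value $\bar v$ is below $\frac12\min\{p,1/p\}$, where $p$ is the ratio of the team's budget to the enemy's. The answer depends on which side is stronger. If $p\ge1$, every division of the budget attains the centralized security value once $k\bar v\le 1/8$. For equal values, every division does so if and only if $n\ge2(k-1)$. If $p<1$, only finitely many divisions attain it, and we characterize them: each comes from a partition of the battlefields. For fixed $p<1$ and $k\bar v\to0$, we determine the security value of every division up to an error $o((k\bar v)^{3/2})$. With equal values, the worst division then loses $(1+o(1))\frac13\sqrt{2p(1-p)}\,((k-1)/n)^{3/2}$.

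## I. Introduction

The operator of a multi-agent system must decide how much of a common stock of resources each agent will control. Against an adversary, this decision also determines how unpredictable the system can be. Agents who randomize separately can produce only some of the joint random behaviors that a central authority can.

Paarporn, Chandan, Alizadeh and Marden [1] formalized this problem as a team Colonel Blotto game. Sub-colonels allocate their own budgets independently, and their allocations add up on each battlefield. For two sub-colonels and two battlefields, [1] finds intervals of divisions that recover the centralized security value, and shows that the team's value need not fall monotonically as the division becomes more balanced. It leaves systems with many concurrent tasks as a direction for study.

This paper addresses the following question: "With many agents and many shared battlefields, which divisions lose nothing, and how much do the others lose?" We allow unequal battlefield values, provided that no battlefield is too valuable in the sense of (2) below. This condition requires $n\ge3$, so our results complement those of [1].

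Our main contribution is a dichotomy.

- **A team at least as strong as its enemy** can divide its budget arbitrarily, provided the battlefields are small enough for the size of the team. For equal values the exact condition is $n\ge 2(k-1)$ (Theorem 1).
- **A weaker team** avoids a loss only when its budgets match a partition of the battlefields into private territories (Theorem 2). The non-monotonicity found in [1] thus persists for such a team on arbitrarily many battlefields.
- **The weaker team's loss** follows a $3/2$-power law. For a fixed budget ratio and $k\bar v\to0$, we find the value of every division to this order, and the exact worst-case constant for equal values (Theorem 3).

**Related works:** The centralized game was studied by Gross and Wagner [2] and Roberson [3]. Perchet, Rigollet and Le Gouic [5] solved it in our regime by coupling the General Lotto marginals [4] through the joint mixability theorem of Wang and Wang [6]. Our performance measure is the team-maxmin value [7], and the cost of independent randomization in general finite games is studied in [8], [9]. In coalitional Blotto games, allies fight on prescribed disjoint sets of battlefields; see [10] and the survey [11]. Here all battlefields are shared, and disjoint territories emerge as a consequence of optimality. A different restriction on allocations is studied in [12]. We know of no earlier result on lossless divisions in the model of [1] beyond two battlefields.

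Several of our tools have precedents. Splitting a uniform variable into independent groups of digits is classical [13], [14], and equilibria with several additive contributors appear in group all-pay auctions [15]. Lemma 1 is in the spirit of [16]. The counting argument for Theorem 1(b) is related to the way sums of self-similar sets fill their convex hulls [17]. Lemma 7 starts from a standard duality gap estimate [18], which is too coarse for our purpose and has to be sharpened.

## II. Model

### A. Centralized Colonel Blotto game with $n$ battlefields

Battlefield $j\in[n]$ has value $v_j>0$, with $\sum_jv_j=1$. Write $v(T)=\sum_{j\in T}v_j$ and $\bar v=\max_jv_j$. Blotto has budget $B>0$, the enemy has budget $E>0$, and $p=B/E$. A strategy for Blotto is a random vector $S\in\mathbb R^n_+$ with $\sum_jS_j=B$ almost surely. Its value is

$$V(S)=\inf_{e\ge0,\ \sum_j e_j=E}\ \sum_jv_j\Big(\mathbb P(S_j>e_j)+\tfrac12\mathbb P(S_j=e_j)\Big),\tag{1}$$

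and the *centralized security value* is $V^*=\sup_S V(S)$. Throughout the paper we assume

$$\bar v<\tfrac12\min\{p,1/p\}.\tag{2}$$

A finite family of laws is *jointly mixable* if it has a coupling with constant sum. Let $\mathcal L(q,\ell)$ be the law that equals $0$ with probability $1-q$ and is uniform on $[0,\ell]$ otherwise. We use two known criteria.

- **(M1)** [6, Thm. 3.2]. Laws on intervals $[a_j,a_j+\ell_j]$, with means $m_j$ and with densities that are all nonincreasing or all nondecreasing, are jointly mixable if
$$\max_j\ell_j\le\sum_j(m_j-a_j)\le\sum_j\ell_j-\max_j\ell_j.$$
- **(M2)** [5, Prop. 4]. The laws $\mathcal L(q_j,\ell_j)$ are jointly mixable if $\max_j\ell_j\le\frac12\sum_jq_j\ell_j$.

If $p\le1$, then (2) and (M2) allow Blotto the marginals $\mathcal L(p,2Ev_j)$ and the enemy the marginals $\mathrm{Unif}[0,2Ev_j]$. The former guarantee $p/2$ and the latter concede at most $p/2$, however ties are broken. For $p\ge1$ the roles are reversed. Hence, as in [5],

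$$V^*=\frac p2\quad(p\le1),\qquad V^*=1-\frac1{2p}\quad(p\ge1).\tag{3}$$

### B. Team Colonel Blotto game with $n$ battlefields

The budget is divided among $k\ge2$ sub-colonels, whom we call players. A *division* is a vector $\beta\in\mathbb R_+^k$ of shares with $\sum_i\beta_i=1$, and player $i$ has budget $B_i=\beta_iB$. A team strategy consists of independent random vectors $X_1,\dots,X_k\in\mathbb R^n_+$ with $\sum_jX_{ij}=B_i$ almost surely. The team's allocation is $S=\sum_iX_i$.

The *distributed security value* $V_d^*(\beta)$ is the supremum of $V(S)$ over team strategies. Clearly $V_d^*(\beta)\le V^*$. We call $\beta$ *lossless* if equality holds.

### C. An example and discussion

*Example 1.* Take four equal battlefields and $B=E=2$, so that marginals $\mathrm{Unif}[0,1]$ are optimal. The division $(\frac12,\frac12)$ is lossless, because each player can take two battlefields and play $(U,1-U)$ on them with $U$ uniform.

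The division $(\frac23,\frac13)$ matches no partition of the battlefields, but it is lossless too. Write $U=X+Y$, where $X\in[0,\frac23]$ collects the odd binary digits of $U$ and $Y\in[0,\frac13]$ the even ones. Then $X$ and $Y$ are independent, and the players can use $(X,\frac23-X,X,\frac23-X)$ and $(Y,\frac13-Y,Y,\frac13-Y)$.

A team can therefore divide territory, or it can divide digits. A weaker team must also abandon each battlefield with positive probability, which requires all of its members to be absent at once. We will see that this rules out any lossless sharing of a battlefield.

## III. Main results

**Theorem 1 (Stronger team).** *Assume (2) and $p\ge1$.*

*(a) If $k\bar v\le1/8$, every division is lossless.*

*(b) If all values are equal, every division is lossless if and only if $n\ge2(k-1)$.*

**Theorem 2 (Weaker team).** *Assume (2) and $p<1$. A division $\beta$ is lossless if and only if the battlefields can be partitioned into sets $T_1,\dots,T_k$, possibly empty, such that $\beta_i=v(T_i)$ for all $i$ and $B_i\ge2Ev_j$ for all $j\in T_i$.*

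To describe the weaker team's loss, define a *plan* to be a choice of disjoint sets $T_1,\dots,T_k\subseteq[n]$, with union $T$, and intensities $\rho_j\in[0,1/p]$ for $j\in T$, such that

$$\sum_{j\in T_i}v_j\rho_j^2\le\beta_i,\qquad 2v_j\rho_j\le p\beta_i\quad(j\in T_i).\tag{4}$$

In a plan, player $i$ uses the marginal $\mathcal L(p\rho_j,2Ev_j\rho_j)$ on $j\in T_i$. The constraints say that he can afford his mean spending and his largest bid. The plan's *surplus* is $\sigma=1-\sum_{j\in T}v_j\rho_j^2$. Let

$$\Lambda(\beta)=\min_{\text{plans}}\Big\{\sum_{j\in T}v_j(\rho_j-1)^2+\kappa\,\sigma^{3/2}\Big\},\qquad\kappa=\frac{p\sqrt{1-p}}3.\tag{5}$$

**Theorem 3 (Price of decentralization).** *Fix $p\in(0,1)$ and let $\delta=k\bar v\to0$. The following hold uniformly in $n$, $k$, the values and the division.*

*(a) $V_d^*(\beta)=V^*\,(1-\Lambda(\beta))+o(\delta^{3/2})$.*

*(b) We have*

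$$\sup_\beta\big(V^*-V_d^*(\beta)\big)\le(1+o(1))\,\frac{\sqrt{2p(1-p)}}3\,\big((k-1)\bar v\big)^{3/2},\tag{6}$$

*with asymptotic equality when all values are equal.*

*(c) If all shares are bounded below by a fixed positive constant, then*

$$V^*-V_d^*(\beta)=(1+o(1))\,V^*(1-A^2),\qquad A=\max\sum_i\sqrt{\beta_i\,v(T_i)},$$

*where the maximum is over partitions $T_1,\dots,T_k$ of $[n]$.*

*Remark 1.* Part (c) says that private territories are asymptotically optimal when every player is large. The loss is then $O(\bar v^2)$. The larger losses in (6) come from small players, whose spare resources are best spread thinly over battlefields held by others.

*Remark 2.* For fixed $p<1$, Theorem 2 makes it NP-hard to decide whether $(\frac12,\frac12)$ is lossless. Given a PARTITION instance with total $s$, add $2\lceil 2/p\rceil$ items of size $2s$ and use the normalized items as values. Any equal split divides the new items evenly, and $\bar v\le p/4$.

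Our approach is as follows. We first give a coupling lemma that enforces hard budgets, and identify the marginals that a lossless team must produce. Theorems 1 and 2 then follow from the ways these marginals split into independent summands. For Theorem 3, we find the asymptotic cost of sharing one battlefield, and use it to build matching strategies for the team and the enemy.

### A. Couplings and optimal marginals

**Lemma 1.** *Let $\mathcal F$ be a finite family of laws, each supported on an interval of length at most $w$. Let $\ell_1,\dots,\ell_r\in(0,w]$ have sum $L$.*

*(a) If each law in $\mathcal F$ is symmetric about its mean and $L\ge3w$, then $\mathcal F$ together with the laws $\mathrm{Unif}[0,\ell_j]$ is jointly mixable.*

*(b) If $q\in(0,1)$ and $q(1-q)L\ge4w$, then $\mathcal F$ together with the laws $\mathcal L(q,\ell_j)$ is jointly mixable.*

*Proof.* Couple two members of $\mathcal F$ countermonotonically. Their sum is a difference of two nondecreasing functions of one uniform variable, each with oscillation at most $w$. It therefore has oscillation at most $w$, and it is symmetric if both summands are. By induction, $\mathcal F$ has a coupling whose centered sum $Z$ satisfies $|Z|\le w$, and $|Z|\le w/2$ in case (a).

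Given $Z=z$, give the $j$th additional variable the density

$$\frac1{\ell_j}\Big(1-\frac{12z}L\Big(\frac x{\ell_j}-\frac12\Big)\Big),\qquad x\in[0,\ell_j],$$

in case (a), and the law $\mathcal L(q-2z/L,\ell_j)$ in case (b). These are probability laws. They are affine in $z$ and $\mathbb EZ=0$, so the unconditional laws are the required ones.

The conditional means sum to $L/2-z\in[L/3,2L/3]$ in case (a), and to $qL/2-z\ge w$ in case (b). So (M1) or (M2) gives a conditional coupling with this constant sum. It can be chosen measurably in $z$, since the sets of such couplings are nonempty and compact and have a closed graph. The total sum is then constant. ∎

**Lemma 2.** *Suppose $\beta$ is lossless.*

*(a) If $p\le1$, some team strategy has $S_j\sim\mathcal L(p,2Ev_j)$ for all $j$.*

*(b) If $p\ge1$ and all values are equal, some team strategy has $S_j\sim\mathrm{Unif}[0,2B/n]$ for all $j$.*

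*Proof.* Take a weak limit of team strategies whose values tend to $V^*$. The limit is a team strategy. Since the events $\{S_j\ge e_j\}$ are closed, it guarantees $V^*$ when ties go to the team.

For (b), we use Roberson's uniqueness theorem [3, Thm. 2]: for $n\ge3$ equal battlefields, $2/n<E/B\le1$ and ties awarded to Blotto, all of Blotto's equilibrium marginals are $\mathrm{Unif}[0,2B/n]$. The limit strategy and the enemy strategy of Section II-A form such an equilibrium.

For (a), put $\ell_j=2Ev_j<E$ and $\psi_j(x)=v_j\mathbb P(S_j>x)$. We test the limit against enemy strategies with densities, for which ties do not matter. The marginals $\mathrm{Unif}[0,\ell_j]$ give

$$V^*\le\sum_jv_j\,\mathbb E\min\{S_j/\ell_j,1\}\le B/(2E)=V^*,$$

so $S_j\le\ell_j$ almost surely.

Fix $j$ and $y\in(0,\ell_j)$. Let $I$ be either $[0,y]$ or $[y,\ell_j]$, and let $c$ be its midpoint. Replace the enemy's $j$th marginal by $(1-\epsilon)\mathrm{Unif}[0,\ell_j]+\epsilon\,\mathrm{Unif}(I)$. Then dilate all marginals by the factor $t$ with $1/t=1+\epsilon(c-\ell_j/2)/E$, so that the means again sum to $E$. For small $\epsilon$, (M1) makes this feasible. Therefore

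$$V^*\le t^{-1}\big(V^*-\epsilon\operatorname{avg}_{[0,\ell_j]}\psi_j\big)+\epsilon\operatorname{avg}_{tI}\psi_j .$$

Subtract $V^*$, divide by $\epsilon$ and let $\epsilon\to0$. We find that the average of $\psi_j(x)+V^*x/E$ over $I$ is at least its average over $[0,\ell_j]$. This holds for both choices of $I$, so both are equalities. As $y$ is arbitrary, the function is constant almost everywhere.

Thus $\mathbb P(S_j>x)=c_j-px/\ell_j$ on $[0,\ell_j)$ for some $c_j\ge p$. The identity $B=\sum_j\mathbb ES_j=\sum_j\ell_j(c_j-p/2)$ forces every $c_j=p$. ∎

### B. The stronger team

*Proof of Theorem 1(a).* Scale so that $B=1/2$, and ignore players with zero share. It suffices to produce $S_j\sim\mathrm{Unif}[0,v_j]$.

A *piece of size $s$* is a law on $[0,s]$ that is symmetric about $s/2$. The law $\mathrm{Unif}[0,v_j]$ is a convolution of two pieces in each of the following ways.

- For an integer $N\ge1$, take $\mathrm{Unif}[0,v_j/N]$ and the uniform law on $\{0,v_j/N,\dots,(N-1)v_j/N\}$.
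- For any $s\in[0,v_j]$, write $s/v_j=\sum_{t\in D}2^{-t}$. Separating the binary digits in $D$ from the others gives pieces of sizes $s$ and $v_j-s$.

We give each battlefield either whole to one player, or as two pieces to two different players. It is enough that player $i$ receives jointly mixable pieces of total size $\beta_i$, since their constant sum is then $\beta_i/2=B_i$.

Call player $i$ *small* if $\beta_i<5\bar v$, and *large* otherwise. Some player is large, since $1/k\ge8\bar v$. Choose disjoint blocks of battlefields, each with value in $[3\bar v,4\bar v)$: two for each small player and one for each large player. As $8k\bar v\le1$, this is possible and leaves a value of at least $4\bar v$ per large player outside the blocks.

Let $i$ be small, with blocks $J$ and $J'$. Put $N=\lceil v(J)/\beta_i\rceil$ and $L=v(J)/N$, so that $L\le\beta_i\le2L$. Give him $\mathrm{Unif}[0,v_j/N]$ for each $j\in J$, and a piece of size $(\beta_i-L)v_j/v(J')\le v_j$ for each $j\in J'$. These sizes sum to $\beta_i$ and are at most $L/3$. Lemma 1(a) applies with $w=L/3$.

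Give each large player his block whole. His remaining *demand*, meaning his share minus the sizes he has received, exceeds $\bar v$. Next hand out the pieces left over by the small players, one at a time, each to a large player of greatest demand. The total demand is always at least the value outside the blocks, so the recipient has demand at least $4\bar v$. Hence all demands stay above $\bar v$.

The demands now sum to the value outside the blocks. Lay out those battlefields as consecutive subintervals of one interval, and lay out the demands in the same way. Each battlefield overlaps at most two demands, and we split it accordingly. Lemma 1(a) with $w=\bar v$ applies to each large player, because he holds his block whole. ∎

*Proof of Theorem 1(b).* Scale so that $B=n/2$, and put $N=\lfloor n/2\rfloor$. The condition $n\ge2(k-1)$ is equivalent to $k\le N+1$.

$\Leftarrow$: A *token of cost $c$* is a fair coin toss between two allocations that each use $c$ resources. Distinct tokens are independent.

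If $n$ is even, pair the battlefields. For each pair and each $t\ge1$, create a token that places $2^{-t}$ on one member of the pair or on the other.

If $n$ is odd, do this for $N-1$ pairs, and let $a,b,b'$ be the remaining battlefields. Create one token that places $1/2$ on $b$ or on $b'$. For each $t\ge1$, also create a token that either places $2^{-t}$ on $a$, or places $2^{-t-1}$ on both $b$ and $b'$.

In both cases the sum of all tokens has marginals $\mathrm{Unif}[0,1]$, and the total cost is $B$. There are $N$ tokens of each cost $2^{-t}$, and possibly one more of cost $1/2$.

Hand out the tokens in order of nonincreasing cost, each to a player with the largest unspent budget. When a token of cost $c$ comes up, the cheaper tokens cost $Nc$ in total. So the team's unspent budget is at least $(N+1)c\ge kc$, and the recipient can pay. No player exceeds his budget and the costs sum to $B$, so each spends exactly his budget.

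$\Rightarrow$: Let $\beta$ be lossless, and take the strategy of Lemma 2(b). The characteristic function of $S_j$ vanishes at $2\pi$. By independence, for each $j$ some player $i$ has

$$\mathbb E\cos(2\pi X_{ij})=\mathbb E\sin(2\pi X_{ij})=0.$$

This is impossible if $B_i<1/2$, since the angle $2\pi X_{ij}$ would then lie in an arc shorter than $\pi$.

Moreover, $\theta+\sin\theta\ge\frac\pi2(1-\cos\theta)$ for all $\theta\ge0$. For $\theta\ge\pi$ the left side is at least $\pi$. On $[0,\pi]$ the difference vanishes at both ends, and its derivative $2\cos\frac\theta2\,(\cos\frac\theta2-\frac\pi2\sin\frac\theta2)$ changes sign once, from positive to negative. Taking expectations at $\theta=2\pi X_{ij}$ gives $\mathbb EX_{ij}\ge1/4$.

Summing over $j$, the players with $B_i\ge1/2$ hold at least $n/4$ in total. If $k\ge N+2$, give $N+1$ players slightly less than $1/2$ each. The others then hold less than $n/4$, so this division is not lossless. ∎

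### C. Lossless divisions for the weaker team

**Lemma 3.** *Let $X,Y\ge0$ be independent with $X+Y\sim\mathcal L(q,\ell)$, where $0<q<1$. Then $X=0$ almost surely or $Y=0$ almost surely.*

*Proof.* Both variables vanish with probability at least $1-q$. For a Borel set $I\subset(0,\infty)$, we get $(1-q)\mathbb P(X\in I)\le q|I|/\ell$, and likewise for $Y$. The essential suprema $a,b$ of $X,Y$ satisfy $a+b=\ell$. If both were positive, then for small $\epsilon$,

$$q\epsilon/\ell=\mathbb P(X+Y>\ell-\epsilon)\le\mathbb P(X>a-\epsilon)\,\mathbb P(Y>b-\epsilon)=O(\epsilon^2),$$

which is false. ∎

*Proof of Theorem 2.* Given such a partition, (M2) lets player $i$ produce the marginals $\mathcal L(p,2Ev_j)$ on $T_i$, so $\beta$ is lossless.

Conversely, take the strategy of Lemma 2(a). By Lemma 3, exactly one player contributes to each battlefield. Let $T_i$ be the set of battlefields to which $i$ contributes. His expected spending gives $B_i=Bv(T_i)$, and his largest bids give $B_i\ge2Ev_j$ for $j\in T_i$. ∎

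### D. The cost of sharing one battlefield

For the rest of this section, $p<1$ is fixed and implied constants may depend on $p$. Choose units so that $E=p/2$ and $B=p^2/2$. Put

$$\gamma=\tfrac13\sqrt{2(1-p)},\qquad\text{so that}\qquad\kappa=\gamma\sqrt B .$$

Say that a random variable $S\ge0$ *covers* $q\in[0,1]$ if $\mathbb P(S>x)\ge q-x$ for all $x\ge0$. Equivalently, $S$ stochastically dominates $U_q\sim\mathcal L(q,q)$. Its *excess* is $\Delta=\mathbb ES-q^2/2\ge0$. Directly from (1), if $\lambda>0$ and $\lambda S_j/v_j$ covers $q_j$ for each $j$, then

$$V(S)\ge\sum_jv_jq_j-\lambda E.\tag{7}$$

The next two lemmas are a sharp quantitative form of Lemma 3.

**Lemma 4.** *Consider a sequence of sums $S$, each of finitely many independent nonnegative variables, where $S$ covers $q$ with excess $\Delta$, $q\to p$ and $\Delta\to0$. Let $X$ be a summand of largest mean, $Y=S-X$ and $\mu=\mathbb EY$. Then:*

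*(a) $\Delta\ge(\gamma-o(1))\,\mu^{3/2}$;*

*(b) $\operatorname{ess\,sup}X\ge q-o(\sqrt\Delta)$.*

*Proof.* Couple $S$ and $U_q$ so that $S\ge U_q$. Then $\mathbb E(S-U_q)=\Delta$. We have $\mathbb P(U_q>q-u)\le u/q$ and $\mathbb P(S-U_q>\sqrt\Delta)\le\sqrt\Delta$. Hence, for a constant $C$,

$$\mathbb P(X>q-u)\le\mathbb P(S>q-u)\le C(u+\sqrt\Delta)\qquad(u\ge0).\tag{8}$$

*Step 1: $\mu\to0$.* Suppose $\mu$ stays bounded away from zero along a subsequence. Then the summands split into two groups whose means are bounded away from zero. Indeed, if $\mathbb EX\ge\mathbb ES/3$, take $X$ and $Y$. Otherwise some partial sum has mean in $[\mathbb ES/3,2\mathbb ES/3]$.

Both group sums are at most $S$, and the sequence $S$ is uniformly integrable. Subsequential weak limits therefore write $U_p$ as a sum of two independent nonnegative variables with positive means. This contradicts Lemma 3.

To prove (a), suppose that $\mu>0$ and $\Delta\le\gamma'\mu^{3/2}$ along a subsequence, where $\gamma'<\gamma$. Put $h=\sqrt{2(1-p)\mu}$.

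*Step 2: large values of $Y$ push $S$ above $q$.* Let $\Theta(y)=\mathbb E(X+y-q)_+$. This function is nonnegative, nondecreasing and convex, and

$$\Theta(0)\le\mathbb E\,\Theta(Y)=\mathbb E(S-q)_+\le\Delta.$$

By convexity,

$$\Theta(y)\ge\frac ya\big(\Theta(a)-\Delta\big)\qquad(y\ge a>0).\tag{9}$$

For $0\le y\le q$, domination gives

$$y^2/2\le\mathbb E(S+y-q)_+\le\Theta(y)+\mathbb E[Y;\,X>q-y-Y].\tag{10}$$

Fix $a\in(0,p)$. Then (10) gives $\Theta(a)\ge a^2/2-\mu$, and (9) gives $\mathbb E[Y;Y\ge a]=O(\Delta/a)=o(\mu)$. By (8) and independence, the last term of (10) is at most $o(\mu)+C\mu(y+a+\sqrt\Delta)$. Since $a$ is arbitrary, $\Theta(y)\ge y^2/2-o(\mu)$ uniformly on $[0,h]$.

Fix $\epsilon\in(0,1)$. The last bound, together with (9) at $a=h$, shows that $y\min\{y,h\}\le(2+o(1))\Theta(y)$ uniformly for $y\ge\epsilon h$. Let $f(y)=y(1-y/h)_+$. Taking expectations in the identity $y=f(y)+y\min\{y,h\}/h$ yields

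$$\mu\le\mathbb Ef(Y)+\epsilon\mu+(2+o(1))\,\Delta/h.\tag{11}$$

*Step 3: small values of $Y$ use up the atom at zero.* Put $\tau=\mu^{5/4}$. Then

$$\mathbb P(X\le\tau)\ge\mathbb P(S\le\tau)\ge1-q-\Delta/\tau=1-p-o(1).$$

The function $f$ is nonnegative and 1-Lipschitz, so

$$\mathbb P(X\le\tau)\,\mathbb Ef(Y)\le\mathbb Ef(S)+\tau\le\mathbb Ef(U_q)+\Delta+\tau=h^2/6+o(\mu).$$

Hence $\mathbb Ef(Y)\le\mu/3+o(\mu)$. Now (11) gives $\Delta\ge(\frac13-\frac\epsilon2-o(1))h\mu$. As $h\mu/3=\gamma\mu^{3/2}$, this is a contradiction for small $\epsilon$, and (a) follows.

*Step 4: proof of (b).* Suppose $d=q-\operatorname{ess\,sup}X>0$. The event $S>q-d/2$ has probability at least $d/2$. It implies $Y>d/2$ and $X>q-2Y$. By (8) and Markov's inequality,

$$d/2\le C\,\mathbb E[2Y+\sqrt\Delta;\,Y>d/2]\le2C\mu\,(1+\sqrt\Delta/d).$$

Part (a) gives $\mu=o(\sqrt\Delta)$, and so $d=o(\sqrt\Delta)$. ∎

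**Lemma 5.** *For every sufficiently small $\mu\ge0$ there are independent variables $X^\mu\in[0,p]$ and $Y^\mu\sim\mathcal L(u,h)$, with $\mathbb EY^\mu=\mu$ and $h=O(\sqrt\mu)$, whose sum covers $p$ with excess $\Delta(\mu)=(\gamma+o(1))\mu^{3/2}$.*

*Proof.* For $\mu=0$ take $X^0=U_p$ and $Y^0=0$. Otherwise define $h$ and $u$ by $u=h/(1-p+h)$ and $\mu=uh/2$. Then $h\sim\sqrt{2(1-p)\mu}$. Let

$$g(x)=\begin{cases}h-x,&0\le x\le h,\\[2pt] \mu-\dfrac u{2h}(2h-x)_+^2,&x\ge h.\end{cases}$$

Give $X=X^\mu$ the distribution function $\min\{1,\,1-p+x+g(x)\}$ on $[0,\infty)$, and write $Y=Y^\mu$.

For $0\le x\le h$,

$$\mathbb P(X+Y\le x)=(1-p+h)(1-u+ux/h)=1-p+x.$$

For $x\ge h$, this probability is at most $1-p+x-\mu+\mathbb Eg(x-Y)$, so we need $\mathbb Eg(x-Y)\le\mu$. That is clear for $x\ge2h$. On $[h,2h]$ the function $g$ is nonnegative and nondecreasing, and so for $x$ in this interval

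$$\mathbb Eg(x-Y)\le g(x)+\frac uh\int_{x-h}^h(h-t)\,dt=\mu .$$

Thus $X+Y$ covers $p$. Finally, using $h^2/2=\mu(1-p+h)$,

$$\mathbb EX=\frac{(p-\mu)^2}2+\mu h-\frac{h^2}2+\frac{uh^2}6=\frac{p^2}2-\mu+\frac{\mu h}3+\frac{\mu^2}2 .$$

The excess is therefore $\mu h/3+\mu^2/2$. ∎

### E. A strategy for the weaker team

**Lemma 6.** *For small $\delta$, every division satisfies*

$$\Lambda(\beta)\le\kappa\big(2(k-1)\bar v/p\big)^{3/2}+\delta^2=O(\delta^{3/2}).$$

*Proof.* Let player $k$ have the largest share, so that $\beta_k\ge1/k$. Players with $\beta_i<2\bar v/p$ receive no battlefields. For the others, greedily choose disjoint sets with $\beta_i-\bar v<v(T_i)\le\beta_i$. Use intensity $1$ for $i<k$, and intensity $\sqrt{\beta_k/v(T_k)}=1+O(\delta)$ on $T_k$.

This plan satisfies (4) and has surplus at most $2(k-1)\bar v/p$. Its quadratic term is $(\sqrt{\beta_k}-\sqrt{v(T_k)})^2\le k\bar v^2\le\delta^2$. ∎

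**Proposition 1.** $V_d^*(\beta)\ge V^*(1-\Lambda(\beta))-o(\delta^{3/2})$.

*Proof.* Take an optimal plan, and let $\sigma_i=\beta_i-\sum_{j\in T_i}v_j\rho_j^2$. By Lemma 6, $\sum_i\sigma_i=\sigma=O(\delta)$. Put $\epsilon=\delta^{1/8}$ and $\theta=\bar v\epsilon^{-6}$, so that $k\theta=\epsilon^2$ and $\delta^{3/2}=\epsilon^{12}$.

Call player $i$ *idle* if $\beta_i<\bar v\epsilon^5$, *large* if $\beta_i\ge\theta$, and *small* otherwise. The idle players hold a total share $\beta_{\rm idle}\le\epsilon^{13}$. We disregard their allocations, which can only help the team. The large players hold $\beta_{\rm large}\ge1-\epsilon^2$.

We keep only the small players' part of the plan. Let $T^s$ be the union of their sets. Since $1\le2\rho^2+2(\rho-1)^2$, we have $v(T^s)=O(\epsilon^2)$. Outside $T^s$, choose disjoint sets $R_i$ for the large players and $H_i$ for the small players, with

$$v(R_i)\ge\epsilon\beta_i,\qquad v(H_i)\ge\theta+(1-2\epsilon)\sigma_i/\sigma,$$

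each exceeding its bound by at most $\bar v$. Here $0/0=0$. The sets require a total value of at most $1-\epsilon+O(\epsilon^2)$, so a greedy choice works.

*Small players.* Put $\mu_i=B\sigma_i/v(H_i)\le B\sigma/(1-2\epsilon)$. Player $i$ uses $\mathcal L(p\rho_j,v_jp\rho_j)$ on $j\in T_i$, and the law of $v_jY^{\mu_i}$ on $j\in H_i$. The means sum to $B_i$. His largest bids on $T_i$ are at most $B_i$ by (4). On $H_i$ they are $O(\bar v\sqrt{\beta_i/\theta})=O(\sqrt\epsilon\,\beta_i)$, because $\beta_i\theta\ge\bar v^2/\epsilon$. By (M2) these marginals are feasible.

*Large players.* Let $O$ be the set of battlefields outside $T^s$ and outside all the $R_i$. On $j\in O$, one large player will use the law of $v_jX^{\mu_i}$ if $j\in H_i$, and the law of $v_jU_p$ if $j$ lies in no $H_i$. Write its mean as $Bc_j$, and note that $0<c_j\le v_j$. By Lemma 5, the total excess, as a fraction of $B$, is

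$$\Gamma=\frac1B\sum_{i\text{ small}}v(H_i)\Delta(\mu_i)=(\gamma+o(1))\sum_{i\text{ small}}\sigma_i\sqrt{\mu_i}\le(1+o(1))\,\kappa\sigma^{3/2}.$$

Since $\sum_{j\in O}c_j=v(O)-\sum_{i\text{ small}}\sigma_i+\Gamma$, the large players' total imbalance is

$$D:=\sum_{i\text{ large}}(\beta_i-v(R_i))-\sum_{j\in O}c_j=\sum_{j\in T^s}v_j(1-\rho_j^2)-\beta_{\rm idle}-\Gamma .$$

By Cauchy–Schwarz, the sum over $T^s$ is $O(\sqrt{v(T^s)\Lambda(\beta)})$. Hence $D=O(\epsilon^7)$.

The positive numbers $t_i=\beta_i-v(R_i)-D\beta_i/\beta_{\rm large}$ sum to $\sum_{j\in O}c_j$. Cut a list of $O$ into consecutive sets $O_i$, one for each large player, with $|\sum_{j\in O_i}c_j-t_i|\le\bar v$. Define $\bar\rho_i$ by

$$v(R_i)\,\bar\rho_i^{\,2}=\beta_i-\sum_{j\in O_i}c_j .$$

Then $v(R_i)|\bar\rho_i^{\,2}-1|\le\bar v+2|D|\beta_i$. It follows that $\bar\rho_i=1+O(\epsilon^5)$ and

$$\sum_{i\text{ large}}v(R_i)(\bar\rho_i-1)^2\le\frac{2k\bar v^2}{\epsilon\theta}+\frac{8D^2}\epsilon=O(\epsilon^{13}).$$

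Player $i$ uses the prescribed laws on $O_i$, and $\mathcal L(p\bar\rho_i,v_jp\bar\rho_i)$ on $j\in R_i$. The means sum to $B_i$. Since $v(R_i)\ge\bar v\epsilon^{-5}$, Lemma 1(b) with $w=\bar v$ shows that these marginals are feasible.

*The value.* Set $\rho_j=1$ on $O$ and $\rho_j=\bar\rho_i$ on $R_i$. Then every $S_j/v_j$ covers $p\rho_j$, and adding up the means gives $\sum_jv_j\rho_j^2=1-\beta_{\rm idle}-\Gamma$. By (7) with $\lambda=1$,

$$V(S)\ge V^*\Big(\sum_jv_j\rho_j^2-\sum_jv_j(\rho_j-1)^2\Big)\ge V^*(1-\Lambda(\beta))-o(\epsilon^{12}).\qquad∎$$

### F. The enemy's response

We now reverse (7). The usual Lagrangian argument has an error of order $\bar v$, which can be far larger than the loss we are measuring. The next lemma makes the error a vanishing fraction of the loss.

**Lemma 7.** *Suppose $\bar v\to0$ and $V(S)\to V^*$. Then there are $\lambda>0$ and $q_j\in[0,1]$ such that $\lambda S_j/v_j$ covers $q_j$, with excess $\Delta_j$, and the quantities*

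$$\eta_j=(q_j/p-1)^2+\Delta_j/B,\qquad\eta=\sum_jv_j\eta_j$$

*satisfy $V^*\eta\le(1+o(1))(V^*-V(S))$ and $\lambda=1+O(\sqrt\eta)$.*

*Proof.* Let $\psi_j(x)=v_j\mathbb P(S_j>x)$. If $\sum_jx_j<E$, the enemy can slightly outbid every $x_j$, and so

$$V(S)\le\sum_j\psi_j(x_j).\tag{12}$$

For $\lambda>0$, the lower semicontinuous function $\psi_j(x)+\lambda x$ attains a minimum $m_j\le\min\{v_j,\lambda B\}$ on $[0,\infty)$. Its minimizers lie in $[0,v_j/\lambda]$, and their graph as $\lambda$ varies is closed.

For small $\lambda$, (12) and $V(S)>0$ show that every choice of minimizers sums to at least $E$. Let $\lambda$ be the supremum of the multipliers for which some choice sums to at least $E-\bar v$. Then $\lambda\le1/(E-\bar v)$. At this $\lambda$, one choice sums to at least $E-\bar v$ and another to at most $E-\bar v$. Changing one coordinate at a time gives minimizers $x_j$ with

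$$\bar v\le E-\sum_jx_j\le\bar v+\bar v/\lambda .$$

Put $q_j=m_j/v_j$. Then $\lambda S_j/v_j$ covers $q_j$. Adding up the means gives the first identity below, and the second follows from it:

$$\lambda=\sum_jv_j\big((q_j/p)^2+\Delta_j/B\big),\qquad\sum_jv_jq_j-\lambda E=V^*(1-\eta).\tag{13}$$

By (12), $V(S)\le V^*(1-\eta)+O(\bar v)$. Hence $\eta\to0$, and (13) gives $\lambda=1+O(\sqrt\eta)$.

It remains to remove the error $O(\bar v)$. Let $\phi_j(y)=\mathbb P(\lambda S_j/v_j>y)+y-q_j$. This function is nonnegative, vanishes at $y_j=\lambda x_j/v_j\in[0,1]$, and satisfies $\int_0^{q_j}\phi_j\le\Delta_j$. By (12) and (13), any $y'\ge0$ with $\sum_jv_jy_j'=\lambda E-\tau$ and $\tau>0$ gives

$$V(S)\le V^*(1-\eta)+\tau+\sum_jv_j\phi_j(y_j').\tag{14}$$

We have $\sum_jv_jq_j\to p$ and $\sum_jv_jy_j=\lambda E-O(\bar v)\to p/2$. The battlefields with $q_j<p/2$ have total value at most $4\eta$. Include each of the others in a set $R$ independently with probability $\sqrt{\bar v}$. The first two sums below have variance at most $\bar v^{3/2}$. By the inequalities of Chebyshev and Markov, some outcome satisfies

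$$\sum_Rv_jq_j=(p+o(1))\sqrt{\bar v},\qquad\sum_Rv_jy_j=\Big(\frac p2+o(1)\Big)\sqrt{\bar v},\qquad\sum_Rv_j\Delta_j\le2B\eta\sqrt{\bar v}.$$

Fix this $R$, and keep $y'_j=y_j$ outside it. For $j\in R$, let $y_j'$ be uniform on $[(c-\frac14)q_j,(c+\frac14)q_j]$. By (M1), these variables can be coupled so that $\sum_Rv_jy'_j=c\sum_Rv_jq_j$ almost surely. For any $\tau\in(0,\bar v)$, the condition $\sum_jv_jy_j'=\lambda E-\tau$ then determines $c=\frac12+o(1)$. The intervals therefore lie in $[0,q_j]$, and $\mathbb E\phi_j(y_j')\le4\Delta_j/p$.

Average (14) and let $\tau\to0$. This gives $V(S)\le V^*(1-\eta)+O(\eta\sqrt{\bar v})$. ∎

*Proof of Theorem 3.* We begin with facts about any team strategy to which Lemma 7 applies. Call battlefield $j$ *regular* if $\eta_j\le\eta^{1/4}$, and let $G$ be the set of regular battlefields. The total value of the others, and the team's expected spending on them, are $O(\eta^{3/4})$.

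Lemma 4 applies to the sums $\lambda S_j/v_j$ uniformly over $j\in G$. Let the *owner* $i(j)$ be a player with the largest mean on $j$, and let $\mu_j$ be the mean of the other players' part of $\lambda S_j/v_j$. By Jensen's inequality and Lemma 4(a),

$$\kappa\Big(\frac1B\sum_{j\in G}v_j\mu_j\Big)^{3/2}\le(1+o(1))\frac1B\sum_jv_j\Delta_j=O(\eta).\tag{15}$$

*(a)* One inequality is Proposition 1. For the other, take a team strategy with $V(S)\ge V_d^*(\beta)-\delta^2$. Proposition 1 and Lemmas 6 and 7 give $\eta=O(\delta^{3/2})$. By Lemma 7, it suffices to find a plan whose cost in (5) is at most $\eta+o(\delta^{3/2})$.

Let $T_i$ be the set of regular battlefields owned by $i$. Put $r_j=q_j/(p\sqrt\lambda)$ for all $j$. For $j\in G$ put

$$a_j=\sqrt{\frac{\mathbb EX_{i(j)j}}{Bv_j}},\qquad b_j=\frac{p\beta_{i(j)}}{2v_j},\qquad\rho_j=\min\{a_j,b_j\}.$$

We have $a_j^2=r_j^2+(\Delta_j-\mu_j)/(\lambda B)$. Also, the owner's part of $\lambda S_j/v_j$ never exceeds $\lambda B_{i(j)}/v_j=\lambda pb_j$. So Lemma 4 gives, uniformly on $G$,

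$$r_j=1+o(1),\qquad a_j=r_j+o(\sqrt{\Delta_j}),\qquad b_j\ge r_j-O(\sqrt\eta)-o(\sqrt{\Delta_j}).$$

In particular $\rho_j\le1/p$. Since (4) holds by construction, we have a plan.

Let $K=\{j\in G:b_j<a_j\}$. The owner of a battlefield in $K$ has share $O(\bar v)$. Since $\sum_{T_i}v_ja_j^2\le\beta_i$, his whole set $T_i$ has value $O(\bar v)$. Thus $v(K)=O(\delta)$, and

$$\sum_{G}v_j(\rho_j-a_j)^2+\sum_{G}v_j(a_j-r_j)^2=O(\delta\eta)+o(\eta)=o(\eta).\tag{16}$$

The surplus of the plan is

$$\sigma=O(\eta^{3/4})+\frac1{\lambda B}\sum_Gv_j\mu_j+\sum_Kv_j(a_j^2-\rho_j^2).$$

The first term is $O(\delta^{9/8})$. The last is $O(\sqrt{\delta\eta})=O(\delta^{5/4})$, by (16) and Cauchy–Schwarz. So (15) gives

$$\kappa\sigma^{3/2}\le\sum_jv_j\Delta_j/B+o(\delta^{3/2}).\tag{17}$$

By (13), $\sum_jv_jr_j^2=1-O(\eta)$. Also $\sum_jv_j(r_j-1)^2=O(\eta)$, and hence $\sum_jv_jr_j=1-O(\eta)$. Therefore

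$$\begin{aligned}\sum_jv_j(q_j/p-1)^2-\sum_jv_j(r_j-1)^2&=(\lambda-1)\sum_jv_jr_j^2-2(\sqrt\lambda-1)\sum_jv_jr_j\\&=(\sqrt\lambda-1)^2+O(\eta^{3/2}).\end{aligned}$$

With (16), this gives $\sum_Gv_j(\rho_j-1)^2\le\sum_jv_j(q_j/p-1)^2+o(\eta)$. Adding (17) proves (a).

*(b)* The bound follows from (a) and Lemma 6, because $V^*\kappa(2/p)^{3/2}=\frac13\sqrt{2p(1-p)}$ and $\delta\le2(k-1)\bar v$.

For equal values, fix $\epsilon\in(0,1)$ and set $\beta_i=2(1-\epsilon)/(pn)$ for $i<k$. By (4), every battlefield given to one of these players has $\rho_j\le1-\epsilon$. In an optimal plan, such battlefields therefore have total value at most $\Lambda(\beta)/\epsilon^2=o(\delta)$. Hence

$$\sigma\ge2(1-\epsilon)(k-1)/(pn)-o(\delta).$$

Apply (a), and then let $\epsilon\to0$.

*(c)* Here $k$ is bounded. Take a partition attaining $A$. A greedy partition shows that $A\to1$. Since $\sum_i(\sqrt{\beta_i}-\sqrt{v(T_i)})^2=2-2A$, we get $v(T_i)/\beta_i\to1$.

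Let player $i$ use $\mathcal L(s_i,v_js_i/A^2)$ on $j\in T_i$, where $s_i=pA\sqrt{\beta_i/v(T_i)}$. The means sum to $B_i$, and (M2) applies. By (7) with multiplier $A^2$, we obtain $V_d^*(\beta)\ge V^*A^2$. This proves one inequality and settles the case $A=1$.

If $A<1$, take a team strategy with $V(S)\ge V_d^*(\beta)-\bar v(1-A^2)$ and apply Lemma 7. Form a partition $T'_1,\dots,T'_k$ by giving each regular battlefield to its owner and the others to player 1. Player $i$'s expected spending and (15) give

$$\sum_{j\in T'_i}v_j(q_j/p)^2=\lambda\beta_i+O(\eta^{2/3}).$$

The shares are bounded below, so taking square roots and using the triangle inequality yields

$$\Big|\sqrt{\lambda\beta_i}-\sqrt{v(T'_i)}\Big|\le\Big(\sum_{j\in T'_i}v_j(q_j/p-1)^2\Big)^{1/2}+O(\eta^{2/3}).$$

Squaring and summing over $i$,

$$1-A^2\le\lambda-2\sqrt\lambda A+1\le\sum_i\Big(\sqrt{\lambda\beta_i}-\sqrt{v(T'_i)}\Big)^2\le(1+o(1))\,\eta .$$

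Lemma 7 now gives the other inequality. ∎

## IV. Illustrations

We specialize the theorems to equal values. First take $n=12$. If $1\le p<6$, every division among at most seven players is lossless, and some division among eight is not. If $p=1/2$ and there are two players, the lossless shares $\beta_1\le1/2$ are exactly $0$, $4/12$, $5/12$ and $6/12$. The security value is strictly lower between these points.

Next fix $p<1$ and $x>0$, and give the first of two players the share $x/n$. Theorem 3(a) yields

$$\lim_{n\to\infty}n^{3/2}\,(V^*-V_d^*)=\frac{p^2\sqrt{1-p}}6\,s(x)^{3/2},\qquad s(x)=\begin{cases}x,&x<2/p,\\ x-\lfloor x\rfloor,&x\ge2/p.\end{cases}$$

Indeed, the plan of Lemma 6 has surplus $s(x)/n$. Conversely, an optimal plan has $(\rho_j-1)^2\le n\Lambda(\beta)\to0$. By (4), player 1 eventually holds no battlefield if $x<2/p$, and at most $\lfloor x\rfloor$ otherwise. Hence $n\sigma\ge s(x)-o(1)$.

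The limiting loss is thus a sawtooth. It grows until the small player can afford the largest bid on one battlefield. After that, it returns to zero each time his budget pays for one more battlefield.

## V. Conclusion

We studied the division of assets among independently randomizing agents in Blotto games where no battlefield is too valuable. For a team at least as strong as its enemy, the division is irrelevant once the battlefields are small enough, and the exact threshold for equal values is $n\ge2(k-1)$. For a weaker team, the lossless divisions come from partitions of the battlefields. As $k\bar v\to0$, its loss from any division is given, up to $o((k\bar v)^{3/2})$, by a quadratic cost for uneven effort and a $3/2$-power cost for sharing battlefields.

Three questions remain open here: the best constant in Theorem 1(a) for unequal values, the size of the stronger team's loss beyond the threshold, and the transition between the two regimes when $p\uparrow1$ as $n$ grows.

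## References

[1] K. Paarporn, R. Chandan, M. Alizadeh, and J. R. Marden, "The division of assets in multiagent systems: A case study in team Blotto games," *IEEE Conference on Decision and Control*, 2021. arXiv:2103.16688.

[2] O. Gross and R. Wagner, "A continuous Colonel Blotto game," RAND technical report, 1950.

[3] B. Roberson, "The Colonel Blotto game," *Economic Theory*, vol. 29, pp. 1–24, 2006.

[4] D. Kovenock and B. Roberson, "Generalizations of the General Lotto and Colonel Blotto games," *Economic Theory*, vol. 71, pp. 997–1032, 2021.

[5] V. Perchet, P. Rigollet, and T. Le Gouic, "An algorithmic solution to the Blotto game using multi-marginal couplings," *ACM Conference on Economics and Computation*, 2022. arXiv:2202.07318.

[6] B. Wang and R. Wang, "Joint mixability," *Mathematics of Operations Research*, vol. 41, pp. 808–826, 2016.

[7] B. von Stengel and D. Koller, "Team-maxmin equilibria," *Games and Economic Behavior*, vol. 21, 1997.

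[8] N. Basilico, A. Celli, G. De Nittis, and N. Gatti, "Team-maxmin equilibrium: Efficiency bounds and algorithms," *AAAI Conference on Artificial Intelligence*, 2017.

[9] L. J. Schulman and U. V. Vazirani, "The duality gap for two-team zero-sum games," *Games and Economic Behavior*, vol. 115, 2019.

[10] D. Kovenock and B. Roberson, "Coalitional Colonel Blotto games with application to the economics of alliances," *Journal of Public Economic Theory*, vol. 14, 2012.

[11] K. Paarporn and J. R. Marden, "Move over, Prisoner's Dilemma: Colonel Blotto has arrived," arXiv:2603.25979, 2026.

[12] K. Paarporn and J. R. Marden, "Beyond arbitrary allocations: Security values in constrained General Lotto games," arXiv:2604.06329, 2026.

[13] T. Lewis, "The factorization of the rectangular distribution," *Journal of Applied Probability*, vol. 4, 1967.

[14] J.-P. Gabardo and C.-K. Lai, "Spectral measures associated with the factorization of the Lebesgue measure on a set via convolution," arXiv:1311.2209, 2013.

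[15] I. Topolyan, "Rent-seeking for a public good with additive contributions," *Social Choice and Welfare*, vol. 42, 2014.

[16] T. Mao, B. Wang, and R. Wang, "Sums of standard uniform random variables," *Journal of Applied Probability*, vol. 56, 2019. arXiv:1811.11981.

[17] D.-J. Feng and Y.-F. Wu, "On arithmetic sums of fractal sets in $\mathbb R^d$," *Journal of the London Mathematical Society*, vol. 104, 2021.

[18] J.-P. Aubin and I. Ekeland, "Estimates of the duality gap in nonconvex optimization," *Mathematics of Operations Research*, vol. 1, 1976.
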